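\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\title{Near-Optimal Composable Coresets for Determinant Maximization\\ under Laminar and Gammoid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
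We consider \emph{composable coresets} for \emph{determinant maximization} over vectors in $\R^d$, subject to a matroid constraint of rank $k$. Let $\ell=\min\{k,d\}$. For laminar matroids, Mahabadi and Vuong gave a coreset with approximation factor $\ell^{2\ell}$ and exponential size $(k\ell)^k$, and they proved that size $\Omega(k+\ell^2)$ is necessary.

We close this gap whenever $k\le\poly(d)$: a deterministic polynomial-time algorithm computes a coreset of size $O(k+\ell^2)$ with factor $\ell^{O(\ell)}$. For $d\le k\le\poly(d)$ the size is $k+(1+\eps)d^2$, so the leading constant is optimal as well. For larger $k$ it is $O(k^{1+\eps})$. These bounds hold for all \emph{gammoids}, a class that contains the laminar and transversal matroids.

For laminar matroids we also reduce the factor to $(2\ell)^\ell$, with size $O(k^2\ell\log\ell)$ and for every strongly Rayleigh objective. The exponent of this factor is optimal. Finally, we show that the results cannot be extended to all matroids: under a binary matroid constraint, any finite factor requires size $k^{\Omega(\log k/\log\log k)}$.
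\end{abstract}

\section{Introduction}
Determinant maximization asks for a small set of vectors that is as spread out as possible. It is a standard model of diversity in data summarization, and it is the $D$-optimality criterion of experimental design. Formally, we are given $v_1,\dots,v_n\in\R^d$ and an integer $k$. With $\ell=\min\{k,d\}$, the goal is to find a set $S$ of $k$ distinct indices maximizing
\[
\mu(S)=\det\nolimits_\ell\Big(\sum_{i\in S}v_iv_i^\top\Big),
\]
where $\det_\ell$ is the sum of the $\ell\times\ell$ principal minors. This is the squared volume of the chosen vectors if $k\le d$, and the usual determinant if $k\ge d$.

\textbf{Matroid constraints.} In the constrained problem, $S$ must be a basis of a given matroid of rank $k$. Partition matroids impose quotas on disjoint groups, and laminar matroids impose quotas on a hierarchy of groups. Gammoids generalize both: the selected items must be simultaneously routable through a capacitated network. Offline, there is an $\ell^{O(\ell)}$-approximation for every matroid \cite{BLPST,BLPS}, and single-exponential factors were obtained recently (see \cite{Laddha} and its references).

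\textbf{Composable coresets.} A composable coreset \cite{IMMM} selects a small subset of each of several data sets, without seeing the other data sets, so that the selected points together contain a good solution for the whole input. Such a coreset yields a one-round distributed algorithm and a streaming algorithm. Its size determines their communication and memory.

\textbf{Prior work.} Without constraints and for $k\le d$, Indyk, Mahabadi, Oveis Gharan and Rezaei \cite{IMOR} obtained factor $\tilde O(k)^k$ with size $\tilde O(k)$, and showed that polynomial size forces factor $k^{(1-o(1))k}$. Local search gives factor $O(k)^{2k}$ with size $k$ \cite{MIOR}.

Mahabadi and Vuong \cite{MV} obtained factor $\ell^{2\ell}$ under partition and laminar constraints. The size of their laminar coreset is exponential in the depth of the hierarchy, and their bound is $(k\ell)^k$ in the worst case. They proved that any finite factor requires size $k^2$ when $k\le d$ and size $k+d(d-1)$ when $k\ge d$, already for partition matroids with $k$ parts. They also extended the lower bound $d^{(1-o(1))d}$ on the factor to $d\le k\le\poly(d)$. We know of no later improvement for laminar constraints.

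The closest related results concern kernels for weighted matroid intersection. Representative sets give polynomial kernels for matroids represented over a common field \cite{Lovasz,Marx,KW}. Huang, Kakimura, Kobayashi and Terao \cite{HKKT} allow one matroid to be arbitrary, and obtain size $k^{O(\log k)}$ when a constant number of others are laminar. These kernels preserve independence and additive weights, but do not control volumes.

\subsection{Our Results}
\textbf{Algorithms.} Table~\ref{tab} compares our bounds with those of \cite{MV}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & size & approximation & constraint & reference\\ \hline
$k\le d$ & $sk$ & $k^{2k}$ & partition, $s$ parts & \cite{MV}\\
$k\ge d$ & $kd$ & $d^{2d}$ & partition & \cite{MV}\\
$k\le d$ & $k^{2k}$ & $k^{2k}$ & laminar & \cite{MV}\\
$k\ge d$ & $(kd)^k$ & $d^{2d}$ & laminar & \cite{MV}\\ \hline
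$k\le d$ & $O(k^2/\eps)$ & $(3k)^{(2+\eps)k}$ & gammoid & Theorem~\ref{thm:main}\\
$d\le k\le d^{1/\eps}$ & $k+(1+\eps)d^2$ & $d^{O(d/\eps)}$ & gammoid & Theorem~\ref{thm:main}\\
$k\ge d^{1/\eps}$ & $3k^{1+\eps}$ & $d^{O(d/\eps)}$ & gammoid & Theorem~\ref{thm:main}\\
all $k,d$ & $O(k^2\ell\log\ell)$ & $(2\ell)^\ell$ & laminar & Theorem~\ref{thm:laminar}\\ \hline
\end{tabular}
\caption{Composable coresets for constrained determinant maximization, with $\ell=\min\{k,d\}\ge2$ and $0<\eps\le1$. Partition matroids are laminar, and laminar matroids are gammoids.}\label{tab}
\end{table}

\begin{itemize}
\item In Section~\ref{sec:gammoid} we prove our main result, Theorem~\ref{thm:main}. For every gammoid it gives factor $\ell^{O(\ell)}$, with a size that is optimal up to a constant when $k\le\poly(d)$ and up to $O(k^\eps)$ otherwise. For $d\ll k\le\poly(d)$, this reduces the size even for partition matroids.
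\item In Section~\ref{sec:laminar} we improve both parameters of the laminar coreset of \cite{MV} at once. The size becomes polynomial and the factor becomes $(2\ell)^\ell$, which is optimal up to $\ell^{o(\ell)}$ when $k\le\poly(d)$. Like the result of \cite{MV}, this holds for all strongly Rayleigh objectives.
\end{itemize}
The optimal size and the optimal exponent are attained by different coresets. We do not know whether one coreset can attain both, or whether the loss of $k^\eps$ for very large $k$ is necessary.

\paragraph{Lower bound.} In Section~\ref{sec:lower} we show that binary matroids admit no composable coreset of polynomial size, whatever the approximation factor. Thus some restriction on the matroid is unavoidable, and linear representability is not enough.

\subsection{Overview of the Techniques}
Suppose that we remove an element $e$ from a solution, leaving a set $I$. We need a coreset element $f$ such that $I+f$ is independent and $v_f$ is nearly as long as $v_e$ in the directions that $I$ is missing. In other words, the coreset should remain a spectral spanner, in the sense of \cite{IMOR}, after any flat of the matroid is deleted. We call such a set \emph{robust}. A reweighting argument from \cite{MV} turns robust sets into composable coresets.

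\noindent\textbf{Gammoids.} If we only had to preserve non-vanishing determinants, we could represent the matroid by vectors $a_f\in\R^k$ and keep a basis of the tensors $a_f\otimes v_f$, as in the method of representative sets. The resulting factor depends on the conditioning of the representation, so we work with the network instead.

We follow the greedy rule of \cite{IMOR}: find a violated direction and add the longest vector in it. The main new ingredient is a potential that bounds the number of steps. We place a matrix on every node and charge each arc a difference of log-determinants. A violation determines a cut together with a flow that carries one more unit than the cut. Increasing the matrices on the sink side of the cut makes the charges telescope along this flow, and the extra unit pays for the new element. The same calculation applies to matrix-valued flows, which can be found by semidefinite programming. A correction term in the log-determinant makes the bound depend on $\ell$ rather than $d$.

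\noindent\textbf{Laminar constraints and strongly Rayleigh distributions.} As in \cite{HKKT}, we sample sets that contain $e$ and consist only of feasible replacements for $e$. A percolation process on the laminar tree succeeds with probability at least $1/k^2$. On each sample we run the Frank--Wolfe iteration used for minimum-volume ellipsoids \cite{Khachiyan,KY}. We add an element only if many samples request it, so the size does not depend on the number of samples.

\noindent\textbf{Lower bound.} We use the Frankl--Wilson set system \cite{FW}. As in Alon's work on Shannon capacity \cite{Alon}, it gives a graph and its complement low-dimensional representations over different fields. One representation defines the matroid and the other defines the vectors.

\section{Preliminaries}
We write $S+f$ and $S-e$ for adding and removing an element. Logarithms are natural, and a maximum over the empty set is $0$. We assume $\ell\ge2$, since for $\ell=1$ the objective is additive and the greedy algorithm gives an exact coreset.

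\subsection{Matroids}
Throughout, $\M$ is a loopless matroid of rank $k$ on $[n]$. For an independent set $I$, let
\[
\ext(I)=\{f\notin I: I+f\text{ is independent}\}.
\]
The truncation $\M_r$ is the matroid formed by the independent sets of size at most $r$.

\begin{definition}[Laminar matroid]
Let $\mathcal F$ be a family of subsets of $[n]$, any two of which are disjoint or nested, with integer capacities $k_F\ge1$. A set $I$ is independent if $|I\cap F|\le k_F$ for all $F\in\mathcal F$.
\end{definition}

\begin{definition}[Gammoid]
Consider a directed multigraph whose nodes include the elements of $[n]$ and a sink $\rho\notin[n]$. A set $I\subseteq[n]$ is independent if there are arc-disjoint paths to $\rho$, one from each element of $I$.
\end{definition}
The usual definition by vertex-disjoint paths reduces to this one by splitting nodes. A gammoid is given to our algorithm by its network. We may assume that no arc leaves $\rho$. After attaching a new node for each element, we may also assume that every element has no entering arc and exactly one leaving arc.

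To represent a laminar matroid, create a node for each $F\in\mathcal F$. Join each element to the smallest set containing it by one arc, and join each $F$ to its parent by $k_F$ parallel arcs, using $\rho$ when there is no such set. To represent the truncation $\M_r$ of a gammoid, join the old sink to a new sink by $r$ parallel arcs.

\subsection{Determinant Maximization and Composable Coresets}
We use the setting of \cite{MV}. Given a nonzero function $\nu:\binom{[n]}{\ell}\to\R_{\ge0}$ with $\ell\le k$, define for every $S\subseteq[n]$
\[
\mu(S)=\sum_{W\in\binom S\ell}\nu(W).
\]
By the Cauchy--Binet formula, determinant maximization is the case where $\ell=\min\{k,d\}$ and $\nu(W)=\Vol^2(v_i:i\in W)$.

Let $\OPT(V)$ be the maximum of $\mu$ over the bases of $\M$ contained in $V$. A map $c$ with $c(V)\subseteq V$ is a \emph{$\beta$-composable coreset} if
\[
\OPT\Big(\bigcup_iV^{(i)}\Big)\le\beta\cdot\OPT\Big(\bigcup_ic(V^{(i)})\Big)
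\]
for all collections of sets $V^{(i)}\subseteq[n]$. Its \emph{size} is $\max_V|c(V)|$. For determinant maximization, our maps use only the matroid and the vectors indexed by $V$.

\subsection{Strongly Rayleigh Distributions}
The function $\nu$ is \emph{strongly Rayleigh} if $g(x)=\sum_W\nu(W)\prod_{i\in W}x_i$ is \emph{stable}, that is, nonzero whenever all variables have positive imaginary part. Squared volumes are strongly Rayleigh \cite{BBL}.

\begin{fact}[\cite{Branden,BBL}]\label{fact:rayleigh}
Let $G$ be a multi-affine stable polynomial with real coefficients. Each $\partial_fG$ is stable or zero, and $\partial_eG\cdot\partial_fG\ge G\cdot\partial_e\partial_fG$ on $\R^n$ for all $e,f$.
\end{fact}

\section{Robust Subsets}
Both of our constructions guarantee the following property.

\begin{definition}[Robust subset]
A \emph{height function} has the form $q(f)=\sum_{|J|=\ell-1}\lambda_J\,\nu(J+f)$ with all $\lambda_J\ge0$, where $\nu(J+f)=0$ for $f\in J$. For $\alpha\ge1$, a set $U\subseteq V$ is \emph{$\alpha$-robust} for a matroid if, for every independent set $I$ and every height function $q$,
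\[
\max_{f\in V\cap\ext(I)}q(f)\le\alpha\max_{f\in U\cap\ext(I)}q(f).
\]
\end{definition}

The next lemma is the value-preserving exchange argument of \cite{MV}, combined with truncation.

\begin{lemma}\label{lem:compose}
Let $\ell\le r\le k$. Let $c(V)$ be the union of a subset of $V$ that is $\alpha$-robust for $\M_r$ and a maximal $\M$-independent subset of $V$. Then $c$ is a composable coreset with factor $\alpha^\ell\binom k\ell/\binom r\ell$.
\end{lemma}
\begin{proof}
Let $U=\bigcup_ic(V^{(i)})$, and let $S^*$ be an optimal basis in $\bigcup_iV^{(i)}$. (If there is no basis, there is nothing to prove.) By averaging, some $S_0\subseteq S^*$ of size $r$ has $\mu(S_0)\ge\mu(S^*)\binom r\ell/\binom k\ell$. Put
\[
\tilde\mu(S)=\sum_{W\in\binom S\ell}\alpha^{|W\cap U|}\nu(W),
\qquad\text{so that}\qquad \mu\le\tilde\mu\le\alpha^\ell\mu .
\]
Suppose that $S$ is independent in $\M_r$ and $e\in(S\cap V^{(i)})\setminus U$. Let $I=S-e$ and $q(f)=\sum_{J\in\binom I{\ell-1}}\alpha^{|J\cap U|}\nu(J+f)$. Then
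\[
\tilde\mu(S)=\tilde\mu(I)+q(e),\qquad \tilde\mu(I+f)=\tilde\mu(I)+\alpha q(f)\quad\text{for }f\in U\setminus I.
\]
If $q(e)=0$, delete $e$. Otherwise robustness gives $f\in U\cap\ext(I)$ with $\alpha q(f)\ge q(e)$, and we replace $e$ by $f$. In both cases the set stays independent and $\tilde\mu$ does not decrease.

Starting from $S_0$, we reach an independent set $S_1\subseteq U$ with $\mu(S_0)\le\alpha^\ell\mu(S_1)$. The set $U$ spans every $V^{(i)}$ in $\M$, so $S_1$ extends to a basis inside $U$. The extension does not decrease $\mu$.
\end{proof}

\section{Composable Coresets for Gammoids}\label{sec:gammoid}
In this section $2\le\ell\le d$ and $\nu$ is the squared $\ell$-dimensional volume. We fix $r\le k$ and a network for $\M_r$ in which exactly $r$ arcs enter the sink. Independence and $\ext(\cdot)$ refer to $\M_r$. Let
\[
m=\min\{d,2\ell\},\qquad D=rm.
\]

\subsection{A Log-Determinant of Degree $m$}
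Let $\C$ be the convex cone generated by the pairs $(1,\Pi)$, where $\Pi$ is an orthogonal projection in $\R^d$ of rank at least $d-\ell+1$. We write its members as $Y=(\sigma(Y),\hat Y)$. The polytope $\{x\in[0,1]^d:\sum_ix_i\ge d-\ell+1\}$ has integral vertices, so diagonalizing $\hat Y$ shows that
\begin{equation}\label{eq:cone}
\C=\{(\sigma,\hat Y):\ 0\preceq\hat Y\preceq\sigma\,\Id,\ \ \Tr\hat Y\ge(d-\ell+1)\sigma\}.
\end{equation}
We write $Y\le Z$ if $Z-Y\in\C$, and we put $Y[f]=v_f^\top\hat Yv_f$.

Every height function equals $Q[\cdot]$ for some $Q\in\C$. Indeed, $\nu(J+f)=\Vol^2(v_j:j\in J)\cdot v_f^\top\Pi v_f$, where $\Pi$ projects onto the orthogonal complement of $\{v_j:j\in J\}$. If $\ell=d$, then every positive semidefinite matrix equals $\hat Q$ for some $Q\in\C$.

On $\C^+=\{P\in\C:\hat P\succ0\}$, define
\[
h(P)=\log\det\hat P-(d-m)\log\sigma(P).
\]
A similar correction appears in the barrier for the spectral norm cone \cite{NN}. The derivative of $h$ at $P$ in direction $Y$ is linear in $Y$, and equals
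\[
h'(P;Y)=\Tr(\hat P^{-1}\hat Y)-(d-m)\,\sigma(Y)/\sigma(P).
\]

\begin{lemma}\label{lem:h}
Let $P\in\C^+$ and $Y,Z\in\C$.
\begin{enumerate}
\item[(a)] $h(sP)=h(P)+m\log s$ for $s>0$, and $h(P)\le m\log\sigma(P)$.
\item[(b)] $h'(P;Y)\ge0$, and $h'(P;Y)\ge Y[f]/P[f]$ whenever $v_f\ne0$.
\item[(c)] $h'(P+Z;Y)\le h'(P;Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition and from $\hat P\preceq\sigma(P)\Id$. For (c), it suffices to show that the mixed second derivative of $h$ in directions $Y,Z$ is nonpositive at every point of $\C^+$. By linearity and scaling, in both remaining parts we may therefore assume that $Y=(1,\Pi)$ and $Z=(1,\Pi')$ are generators and that $\sigma(P)=1$. Then $A=\hat P^{-1}\succeq\Id$.

The positive semidefinite matrix $\Pi A\Pi$ has at least $d-\ell+1\ge d-m+1$ eigenvalues that are at least $1$. Hence
\[
h'(P;Y)=\Tr(\Pi A\Pi)-(d-m)\ge\|\Pi A\Pi\|=\|A^{1/2}\Pi A^{1/2}\|=\max_{v\ne0}\frac{v^\top\Pi v}{v^\top\hat Pv},
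\]
which proves (b).

The mixed second derivative is $(d-m)-\Tr(A\Pi A\Pi')$. Let $\Pi''$ project onto the intersection of the ranges of $\Pi$ and $\Pi'$. Then
\[
\Tr(A\Pi A\Pi')=\|\Pi A\Pi'\|_F^2\ge\|\Pi''A\Pi''\|_F^2\ge\rank\Pi''\ge\max\{0,d-2\ell+2\}\ge d-m,
\]
which proves (c).
\end{proof}

\subsection{The Algorithm}
Fix $\alpha>3D$. We will find $U\subseteq V$ such that
\begin{equation}\label{eq:goal}
\max_{f\in V\cap\ext(I)}Q[f]\le\alpha\max_{f\in U\cap\ext(I)}Q[f]
\qquad\text{for all independent $I$ and all $Q\in\C$.}
\end{equation}
In particular, $U$ will be $\alpha$-robust for $\M_r$. The following is a convex relaxation of a violation of \eqref{eq:goal}.

\begin{definition}[Witness]
A \emph{witness} $\bY$ for $e\in V\setminus U$ consists of $Y_u\in\C$ for each node $u\ne\rho$, and $B_a,C_a\in\C$ for each arc $a$, such that:
\begin{enumerate}
\item[(W1)] For every arc $a=(u,w)$ we have $C_a\le Y_u$, and also $Y_w\le Y_u+B_a$ if $w\ne\rho$.
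\item[(W2)] For every node $u\ne\rho$,
\[
\sum_{a\text{ leaving }u}C_a\ \ge\sum_{a\text{ entering }u}(B_a+C_a)+\one[u=e]\,Y_e.
\]
\item[(W3)] $Y_e[e]=1$, $\ Y_f[f]\le1$ for all $f\in V$, and $Y_f[f]\le1/\alpha$ for all $f\in U$.
\end{enumerate}
\end{definition}

The algorithm starts with $U=\emptyset$. While some $e\in V\setminus U$ has a witness, it adds $e$ to $U$. By \eqref{eq:cone}, each test is a semidefinite feasibility problem.

\begin{lemma}\label{lem:witness}
If \eqref{eq:goal} fails, then some $e\in V\setminus U$ has a witness.
\end{lemma}
\begin{proof}
Let $I$ and $Q$ violate \eqref{eq:goal}. Let $e$ maximize $Q[\cdot]$ on $V\cap\ext(I)$, and scale $Q$ so that $Q[e]=1$. Then $Q[f]<1/\alpha$ on $U\cap\ext(I)$, so $e\notin U$.

Take a $0/1$ flow that routes $I$ to $\rho$, and let $R$ be the set of nodes that can reach $\rho$ in its residual graph. No residual arc leaves an element of $I$. An element $f\notin I$ has an augmenting path exactly when $I+f$ is independent. Therefore $R\cap[n]=\ext(I)$.

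By the definition of $R$, every arc entering $R$ carries flow, and no arc leaving $R$ does. Augment along a residual path from $e$ to $\rho$. This path lies inside $R$, so the resulting $0/1$ flow $\varphi$ has the same two properties. Its only source in $R$ is $e$. Set
\[
Y_u=\one[u\in R]\,Q,\qquad B_a=\one[a\text{ enters }R]\,Q,\qquad C_a=\one[\text{the tail of $a$ is in }R]\,\varphi_a\,Q.
\]
Conditions (W1) and (W3) are immediate. If $u\notin R$, both sides of (W2) vanish. If $u\in R$, then $B_a+C_a=\varphi_aQ$ on arcs entering $u$, and $C_a=\varphi_aQ$ on arcs leaving $u$. In this case (W2) is flow conservation.
\end{proof}

\subsection{The Size of the Coreset}
A \emph{configuration} $\bP$ consists of $P_u\in\C^+$ for each node $u\ne\rho$, and $Z_a\in\C^+$ for each arc $a=(u,w)$ with $w\ne\rho$, such that $Z_a\ge P_u$ and $Z_a\ge P_w$. Its potential is
\[
\Phi(\bP)=\sum_{a=(u,w),\,w\ne\rho}\big(h(Z_a)-h(P_u)\big)-\sum_{a=(u,\rho)}h(P_u).
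\]
Since $r$ arcs enter the sink, Lemma~\ref{lem:h}(a) gives
\begin{equation}\label{eq:scale}
\Phi(\bP/s)=\Phi(\bP)+D\log s.
\end{equation}
For a witness $\bY$ and $\theta\ge0$, let $\bP+\theta\bY$ have the entry $P_u+\theta Y_u$ at node $u$ and the entry $Z_a+\theta(Y_u+B_a)$ at arc $a=(u,w)$. By (W1), this is again a configuration.

\begin{lemma}\label{lem:drop}
If $\bY$ is a witness for $e$, then $\Phi(\bP+\theta\bY)\le\Phi(\bP)-\log\big(1+\theta/P_e[e]\big)$.
\end{lemma}
\begin{proof}
We bound the derivative of $\Phi$ in direction $\bY$ at an arbitrary configuration $\bP$. An arc $a=(u,w)$ with $w\ne\rho$ contributes
\begin{align*}
h'(Z_a;Y_u+B_a)-h'(P_u;Y_u)
&=h'(Z_a;B_a+C_a)-h'(P_u;C_a)\\
&\qquad+\big[h'(Z_a;Y_u-C_a)-h'(P_u;Y_u-C_a)\big]\\
&\le h'(P_w;B_a+C_a)-h'(P_u;C_a).
\end{align*}
Here we applied Lemma~\ref{lem:h}(c) twice: to the first term, using $Z_a\ge P_w$, and to the bracket, using $Z_a\ge P_u$ and $Y_u-C_a\in\C$. An arc $a=(u,\rho)$ contributes $-h'(P_u;Y_u)\le-h'(P_u;C_a)$, by Lemma~\ref{lem:h}(b).

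Group the terms by node. By (W2) and Lemma~\ref{lem:h}(b), the derivative is at most
\[
\sum_{u\ne\rho}h'\Big(P_u;\sum_{a\text{ entering }u}(B_a+C_a)-\sum_{a\text{ leaving }u}C_a\Big)\le-h'(P_e;Y_e)\le-\frac1{P_e[e]}.
\]
At the configuration $\bP+\tau\bY$, this bound reads $-1/(P_e[e]+\tau)$. Integrating over $\tau\in[0,\theta]$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:robust}
For every $V\subseteq[n]$ and $\alpha>3D$, there is a set $U\subseteq V$ satisfying \eqref{eq:goal} with
\[
|U|\le\frac{D\log\alpha}{\log(\alpha/(3D))}.
\]
For rational input, such a set can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}[Proof of the size bound]
By Lemma~\ref{lem:witness}, the output of the algorithm satisfies \eqref{eq:goal}. Suppose that it has $t\ge1$ elements. List them as $e_1,\dots,e_t$ in \emph{reverse} order of insertion, with witnesses $\bY^1,\dots,\bY^t$. By (W3), $Y^j_{e_i}[e_i]\le1/\alpha$ whenever $j<i$.

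Let $\Lambda=\max_{i,u}\sigma(Y^i_u)>0$. Call a configuration \emph{admissible} if $P_f[f]\le1$ for all $f\in V$ and $\sigma(P_u)\le\Lambda$ for all $u\neq\rho$. Setting all entries to the same small multiple of $(1,\Id)$ gives an admissible configuration. By Lemma~\ref{lem:h}(a,b), every admissible configuration has $\Phi\ge-D\log\Lambda$. We can therefore choose an admissible $\bP^0$ whose potential is within $1/20$ of the infimum over admissible configurations. Define
\[
b_i=(1+1/D)^i,\qquad\theta_i=\alpha b_{i-1}/D,\qquad\bP^i=\bP^{i-1}+\theta_i\bY^i.
\]
Then
\[
P^{i-1}_{e_i}[e_i]\le1+\sum_{j<i}\theta_j/\alpha=b_{i-1},
\]
so Lemma~\ref{lem:drop} gives $\Phi(\bP^i)\le\Phi(\bP^{i-1})-\log(\alpha/D)$.

Let $s=1+\sum_i\theta_i\le\alpha b_t$. By (W3) and the choice of $\Lambda$, the configuration $\bP^t/s$ is admissible. Using \eqref{eq:scale} and $D\log b_t\le t$, we obtain
\begin{equation}\label{eq:count}
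-\tfrac1{20}\le\Phi(\bP^t/s)-\Phi(\bP^0)\le-t\log(\alpha/D)+D\log\alpha+t.
\end{equation}
Since $t\ge1$ and $1+\frac1{20}<\log3$, this implies $t\log(\alpha/(3D))\le D\log\alpha$. The same conclusion holds if \eqref{eq:count} has an additional error of $1/25$, because $1.09<\log3$.
\end{proof}

\begin{proof}[Proof of the running time]
The algorithm makes $O(n^2)$ tests, so only numerical precision needs attention. Below, $K$ denotes quantities of the form $2^{\poly(L)}$, where $L$ is the input length.

First, the witness in Lemma~\ref{lem:witness} can be chosen with norm at most $K$. Let $G=\sum_{f\in V\cap\ext(I)}v_fv_f^\top$, and let $X$ be its range. The nonzero eigenvalues of $G$ are at least $1/K$, and $\Tr(\hat QG)\le n$.
\begin{itemize}
\item If $\dim X\ge\ell$, the range of every generating projection $\Pi$ contains a unit vector of $X$. Hence $\Tr(\Pi G)\ge1/K$, and so $\sigma(Q)\le nK$.
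\item If $\dim X<\ell$, write the compression of $\hat Q$ to $X$ as $\sum_j\lambda_jx_jx_j^\top$, with unit vectors $x_j\in X$, $\lambda_j\ge0$ and $\sum_j\lambda_j\le nK$. Replace $Q$ by $\sum_j\lambda_j(1,x_jx_j^\top+\Pi_{X^\perp})\in\C$. This does not change $Q[\cdot]$ on $V\cap\ext(I)$.
\end{itemize}

Next, $E=(1,(1-\frac1{2d})\Id)$ lies in the interior of $\C$, since $\ell\ge2$. For a small $\delta>0$, relax (W2) by adding $\delta E$ to its left side, and allow additive error $\delta$ in (W3). Given an exact witness, add $\eta E$ to every $B_a$ and $C_a$ and add $2\eta E$ to every $Y_u$, where $\eta=\delta/K$. The result is the center of a ball of relaxed witnesses of radius $\eta/K$. Hence, whenever \eqref{eq:goal} fails, the ellipsoid method finds a relaxed witness for some $e$ in time $\poly(L,\log(1/\delta))$. We run the algorithm with relaxed witnesses and stop when none is found.

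It remains to check the size bound for this version. Add $\sqrt\delta E$ to every entry of $\bP^0$. By Lemma~\ref{lem:h}(b,c), this does not increase $\Phi$. All the configurations to which Lemma~\ref{lem:drop} is applied then satisfy
\[
h'(P_u;\delta E)\le h'(\sqrt\delta E;\delta E)=m\sqrt\delta .
\]
Thus relaxing (W2) adds at most $m\sqrt\delta$ per node to the derivative. Since $t\le n$ and $\sum_i\theta_i\le\alpha2^n$, the upper bounds on $P^{i-1}_{e_i}[e_i]$ and on the scaling factor $s$, which are at least $1$, grow by at most $K\sqrt\delta$. The total additional error in \eqref{eq:count} is therefore at most $K\sqrt\delta$. This is below $1/25$ for a suitable $\delta=2^{-\poly(L)}$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $k,d\ge2$ and $0<\eps\le1$. For determinant maximization in $\R^d$ under a gammoid constraint of rank $k$, and in particular under a laminar constraint, the following coresets can be computed in deterministic polynomial time.
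\begin{enumerate}
\item For $k\le d$: a $(3k)^{(2+\eps)k}$-composable coreset of size $O(k^2/\eps)$.
\item For $d\le k\le d^{1/\eps}$: a $d^{O(d/\eps)}$-composable coreset of size at most $k+(1+\eps)d^2$.
\item For $k\ge d^{1/\eps}$: a $d^{O(d/\eps)}$-composable coreset of size at most $3k^{1+\eps}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\alpha=(3D)^{1+\gamma}$, Theorem~\ref{thm:robust} gives size at most $(1+1/\gamma)D$. Lemma~\ref{lem:compose} adds at most $k$ elements.
\begin{enumerate}
\item Take $r=\ell=k$ and $\gamma=\eps/2$. Then $D\le2k^2$, and the factor is $\alpha^k\le(3k)^{(2+\eps)k}$.
\item Take $r=\ell=d$ and $\gamma=1/\eps$. Then $D=d^2$, and the factor is $\alpha^d\binom kd\le(3d^2)^{(1+1/\eps)d}\,d^{d/\eps}$.
\item Let $p=\lfloor\eps\log k/\log d\rfloor\ge1$, so that $d^p\le k^\eps$ and $k^{1/p}\le d^{2/\eps}$. Apply Theorem~\ref{thm:robust} to the vectors $v_f^{\otimes p}$, with $r=k$, with $\gamma=1$, and with $d^p$ in place of both $d$ and $\ell$. Then $D=kd^p$, and the resulting set $U$ has at most $2k^{1+\eps}$ elements.

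A height function of the original instance has the form $q(f)=v_f^\top\hat Qv_f$ with $\hat Q\succeq0$. Its power $q(f)^p$ is the value of the positive semidefinite form $\hat Q^{\otimes p}$ at $v_f^{\otimes p}$. Taking $p$-th roots in \eqref{eq:goal} shows that $U$ is robust for the original instance, with parameter $(3kd^p)^{2/p}\le9d^{2+4/\eps}$. Now apply Lemma~\ref{lem:compose} with $r=k$ and $\ell=d$.\qedhere
\end{enumerate}
\end{proof}

\section{Laminar Matroids and Strongly Rayleigh Distributions}\label{sec:laminar}
In this section $\M$ is laminar and $\nu$ is strongly Rayleigh. We construct a $2\ell$-robust subset for $\M$.

View the laminar family as a tree. Add a root $[n]$ of capacity $k$, and add a leaf of capacity $1$ for each element. We may lower the capacities so that none exceeds that of its parent, since this does not change the matroid. Independently for each node $G$ with parent $F$, declare the edge between them \emph{open} with probability $k_G/k_F$. Let $R$ be the set of elements whose entire path to the root is open.

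\begin{lemma}\label{lem:perc}
If $I$ is independent and $e\in\ext(I)$, then $\Pr[e\in R\subseteq\ext(I)]\ge1/k^2$.
\end{lemma}
\begin{proof}
Call a node $T$ \emph{tight} if $|I\cap T|=k_T$. The complement of $\ext(I)$ is the union of the tight nodes. Let $F_0,\dots,F_p$ be the path from the leaf $e$ to the root, and let $n_i=|I\cap F_i|$. No $F_i$ is tight, so $n_0=0$ and $n_i+1\le k_{F_i}$. This path is open with probability $1/k$.

For $i\ge1$, consider the maximal tight nodes in the subtree of $F_i$ that lie outside the subtree of $F_{i-1}$. They are disjoint, so their total capacity is at most $n_i-n_{i-1}$. The path from such a node $T$ to $F_i$ is open with probability $k_T/k_{F_i}$. By the union bound, the probability that none of these paths is open is at least
\[
1-\frac{n_i-n_{i-1}}{n_i+1}=\frac{n_{i-1}+1}{n_i+1}.
\]
These $p$ events and the event $e\in R$ depend on disjoint sets of edges. Together they imply $e\in R\subseteq\ext(I)$, and the product of their probabilities is at least $1/(k(n_p+1))\ge1/k^2$.
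\end{proof}

Draw $N=\lceil16k^3\log(2n)\rceil$ independent copies $R_1,\dots,R_N$ of $R$. Call this family \emph{good} if, for every independent $I$ and every $e\in\ext(I)$, at least $N/(2k^2)$ indices $j$ satisfy $e\in R_j\subseteq\ext(I)$. There are at most $(2n)^k$ pairs $(I,e)$. By the Chernoff bound, each fails with probability at most $\exp(-N/(8k^2))\le(2n)^{-2k}$. Hence the family is good with probability at least $1-(2n)^{-k}$. This property depends only on the matroid, and we now fix a good family.

For $X\subseteq[n]$, let $\ell_X=\max\{|W\cap X|:\nu(W)>0\}$ and
\[
g_X(x)=\sum_{W:\,|W\cap X|=\ell_X}\nu(W)\prod_{i\in W\cap X}x_i.
\]
This polynomial is nonzero, multi-affine, and homogeneous of degree $\ell_X\le\ell$.

\begin{lemma}\label{lem:grad}
For every height function $q$, every $e\in X$ and every $x\in\R_{\ge0}^X$,
\[
q(e)\,g_X(x)\le\partial_eg_X(x)\sum_{f\in X}x_fq(f).
\]
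\end{lemma}
\begin{proof}
First let $X=[n]$, so that $g_X=g$. By linearity and continuity, we may assume that $q(f)=\nu(J+f)$, that $q(e)>0$, and that $x>0$. Differentiate $g$ with respect to the variables of $J$, one at a time. Each polynomial $G$ that arises is stable and positive at $x$. By Fact~\ref{fact:rayleigh}, $\partial_e\log G(x)$ does not increase from one polynomial to the next. The last polynomial is $\sum_fx_fq(f)$, which gives the inequality.

For general $X$, apply this case with all coordinates outside $X$ set to $\delta>0$. Divide by $\delta^{\ell-\ell_X}$ and let $\delta\to0$.
\end{proof}

\begin{definition}[Laminar coreset]\label{def:laminar}
Given $V\subseteq[n]$, let $g_j=g_{R_j\cap V}$, and let $\gamma_j$ be the largest coefficient of $g_j$. Put $\eta=1/(3\ell)$ and $U=\emptyset$.
\begin{itemize}
\item For each $j$, choose $W_j\subseteq R_j\cap V$ whose monomial has coefficient at least $\gamma_j/(\ell!)^2$ in $g_j$. Set $x^j=\one_{W_j}/(6\ell^2)$.
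\item Say that $j$ \emph{requests} $e\in R_j\cap V$ if $\partial_eg_j(x^j)>\frac32\ell\,g_j(x^j)$.
\item While some $e$ is requested by at least $N/(2k^2)$ indices, set $U\leftarrow U+e$, and replace $x^j$ by $(x^j+\eta\one_e)/(1+\eta)$ for every $j$ that requests $e$.
\end{itemize}
An element may be chosen in several iterations. The sets $W_j$ are not added to $U$.
\end{definition}

\begin{theorem}\label{thm:laminar}
Let $\nu:\binom{[n]}\ell\to\R_{\ge0}$ be strongly Rayleigh, and let $\M$ be a laminar matroid of rank $k\ge\ell\ge2$. Then there is a $(2\ell)^\ell$-composable coreset for $\mu$ of size $O(k^2\ell\log\ell)$. For determinant maximization it can be computed in randomized polynomial time, and with probability at least $1-(2n)^{-k}$ the resulting map is valid for all inputs.
\end{theorem}
\begin{proof}[Proof of the size bound]
Throughout the algorithm $\|x^j\|_1\le1$, so $g_j(x^j)\le\gamma_j$. Initially $g_j(x^j)\ge\gamma_j(\ell!)^{-2}(6\ell^2)^{-\ell}$. Since $g_j$ is multi-affine and homogeneous of degree at most $\ell$, an update of $x^j$ multiplies $g_j(x^j)$ by at least
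\[
\frac{1+\frac32\ell\eta}{(1+\eta)^\ell}\ge\tfrac32\exp(-1/3)>1.07.
\]
Each index is therefore updated $O(\ell\log\ell)$ times. Each iteration updates at least $N/(2k^2)$ of the $N$ indices, so there are $O(k^2\ell\log\ell)$ iterations. Lemma~\ref{lem:compose} adds at most $k$ further elements.
\end{proof}

\begin{proof}[Proof of the approximation factor]
By Lemma~\ref{lem:compose} with $r=k$, it suffices to show that $U$ is $2\ell$-robust. Fix $I$ and $q$ with $V\cap\ext(I)\neq\emptyset$, and let $e$ maximize $q$ on this set. The family is good, so at termination some index $j$ with $e\in R_j\subseteq\ext(I)$ does not request $e$. The vector $x^j$ is supported on $V\cap\ext(I)$. Its total mass is at most $1$, and its mass outside $U$ is at most $1/(6\ell)$. Since $g_j(x^j)>0$, Lemma~\ref{lem:grad} gives
\[
q(e)\le\frac{3\ell}2\sum_fx^j_f\,q(f)\le\frac{3\ell}2\max_{f\in U\cap\ext(I)}q(f)+\frac{q(e)}4.
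\]
Hence $q(e)\le2\ell\max_{f\in U\cap\ext(I)}q(f)$.
\end{proof}

\begin{proof}[Proof of the running time]
For squared volumes, $\ell_X$ is the minimum of $\ell$ and the dimension of the span of $\{v_f:f\in X\}$. Moreover, $g_X(x)$ is a positive multiple of $\det_{\ell_X}(\sum_{f\in X}x_fv_fv_f^\top)$. If $\ell_X=\ell$, this is the Cauchy--Binet formula. Otherwise, each $\nu(W)$ in the definition of $g_X$ is the squared volume of $W\cap X$ times the squared volume of $W\setminus X$ projected orthogonally to that span, and the sum factors.

The algorithm is unaffected by scaling $g_j$, so requests can be tested in polynomial time from the vectors of $V$ alone. The greedy algorithm for maximum volume supplies $W_j$, since it finds $i$ vectors whose volume is within a factor $i!$ of the maximum \cite{CM}.
\end{proof}

\section{Lower Bound}\label{sec:lower}
We now show that coresets of polynomial size do not exist for all matroids. As in \cite{IMOR,MV}, a second data set of very long vectors forces the use of a particular element.

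\begin{theorem}
For infinitely many $k$ there is a binary matroid of rank $k$ under which every composable coreset for determinant maximization in $\R^k$ with a finite approximation factor has size $k^{\Omega(\log k/\log\log k)}$.
\end{theorem}
\begin{proof}
Let $b\ge2$ be a power of two, let $V$ be the family of all $(b^2-1)$-subsets of $[b^3]$, and let $k=\sum_{j<b}\binom{b^3}j\le b^{3b}$. Then
\[
|V|\ge b^{b^2-1}\ge k^{b/4}=k^{\Omega(\log k/\log\log k)}.
\]
Index the $k$ coordinates by the subsets of $[b^3]$ of size less than $b$. For $B\in V$, let $v_B\in\{0,1\}^k$ indicate which of these subsets are contained in $B$. For fixed $A\in V$ and $j<b$, the number $\binom{|A\cap B|}j$ is a linear function of $v_B$. Hence there are $y_A\in\mathbb F_2^k$ and $x_A\in\R^k$ such that, for all $B\in V$,
\[
\langle y_A,v_B\rangle\equiv\binom{|A\cap B|}{b-1}\pmod2,\qquad
\langle x_A,v_B\rangle=\prod_{j=1}^{b-1}\big(|A\cap B|-(jb-1)\big).
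\]
By Lucas' theorem, the first quantity is odd exactly when $|A\cap B|\equiv-1\pmod b$. Therefore both quantities are nonzero in their respective fields if and only if $B=A$.

The ground set consists of $V$ and, for each $A\in V$, a set $V_A$ of $k-1$ new elements. An element $B\in V$ is represented in the binary matroid by $v_B\bmod2$, and its real vector is $v_B$. The elements of $V_A$ are represented by a basis of the hyperplane $y_A^\perp\subseteq\mathbb F_2^k$. Their real vectors form an orthogonal basis of $x_A^\perp\subseteq\R^k$, each of length $M\ge1$.

Suppose that $c(V)$ omits some $A$, and consider the two data sets $V$ and $V_A$. The set $V_A+A$ is a basis of the matroid, with value
\[
M^{2(k-1)}\langle x_A,v_A\rangle^2/\|x_A\|^2>0.
\]
Now let $S$ be any basis contained in $(V-A)\cup V_A$. There are two cases.
\begin{itemize}
\item $S=V_A+B$ for some $B\ne A$. Then $\langle y_A,v_B\rangle$ is odd, so $\langle x_A,v_B\rangle=0$. All the vectors of $S$ lie in $x_A^\perp$, and $\mu(S)=0$.
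\item $S$ contains at most $k-2$ elements of $V_A$. Hadamard's inequality gives $\mu(S)\le M^{2(k-2)}k^k$.
\end{itemize}
For large $M$, the ratio exceeds any prescribed factor. Hence $c(V)=V$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alon} N.~Alon. The Shannon capacity of a union. \emph{Combinatorica}, 1998.
\bibitem{BBL} J.~Borcea, P.~Br\"and\'en and T.~Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 2009.
\bibitem{Branden} P.~Br\"and\'en. Polynomials with the half-plane property and matroid theory. \emph{Adv. Math.}, 2007.
\bibitem{BLPS} A.~Brown, A.~Laddha, M.~Pittu and M.~Singh. Efficient determinant maximization for all matroids. arXiv:2211.10507, 2022.
\bibitem{BLPST} A.~Brown, A.~Laddha, M.~Pittu, M.~Singh and P.~Tetali. Determinant maximization via matroid intersection algorithms. \emph{FOCS}, 2022.
\bibitem{CM} A.~\c{C}ivril and M.~Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. \emph{Theoret. Comput. Sci.}, 2009.
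\bibitem{FW} P.~Frankl and R.~M.~Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica}, 1981.
\bibitem{HKKT} C.-C.~Huang, N.~Kakimura, Y.~Kobayashi and T.~Terao. Polynomial kernels with reachability for weighted $d$-matroid intersection. arXiv:2603.17345, 2026.
\bibitem{IMMM} P.~Indyk, S.~Mahabadi, M.~Mahdian and V.~Mirrokni. Composable core-sets for diversity and coverage maximization. \emph{PODS}, 2014.
\bibitem{IMOR} P.~Indyk, S.~Mahabadi, S.~Oveis Gharan and A.~Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. \emph{SODA}, 2020.
\bibitem{Khachiyan} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 1996.
\bibitem{KW} S.~Kratsch and M.~Wahlstr\"om. Representative sets and irrelevant vertices: new tools for kernelization. \emph{FOCS}, 2012.
\bibitem{KY} P.~Kumar and E.~A.~Y{\i}ld{\i}r{\i}m. Minimum-volume enclosing ellipsoids and core sets. \emph{J. Optim. Theory Appl.}, 2005.
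\bibitem{Laddha} A.~Laddha. An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209, 2026.
\bibitem{Lovasz} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, 1977.
\bibitem{MIOR} S.~Mahabadi, P.~Indyk, S.~Oveis Gharan and A.~Rezaei. Composable core-sets for determinant maximization: a simple near-optimal algorithm. \emph{ICML}, 2019.
\bibitem{MV} S.~Mahabadi and T.-D.~Vuong. Composable coresets for constrained determinant maximization and beyond. arXiv:2211.00289, 2022.
\bibitem{Marx} D.~Marx. A parameterized view on matroid optimization problems. \emph{Theoret. Comput. Sci.}, 2009.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\end{thebibliography}

\end{document}
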